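# Solving a hidden realization of a strongly solvable interval linear system

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many trials are needed to solve a hidden realization of a strongly solvable interval linear system, when each trial reveals the exact residual at one chosen point. For a system with $k$ equations, a theorem of Hladík shows that $2^k$ trials suffice, whatever the number of variables and inequalities. We prove that this is optimal for deterministic trials chosen in advance. With adaptive choice, an exact solution can be found in $O(k^2\log(k+\log\kappa))$ trials, where $\kappa$ is the dynamic range of the residuals at Hladík's $2^k$ points. Conversely, we construct a system with $2^k$ variables on which every deterministic strategy needs more than $k^2/16$ trials, even under the promise $\log_2\kappa\le 2k^4$. Under this promise, the two bounds differ by a factor $O(\log k)$. We also treat approximate solutions and give an application to interval linear programming. Only trials are counted, not arithmetic operations.

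**Keywords:** *Interval linear system, strong solvability, query complexity, centerpoint.*

## 1 Introduction

Interval coefficients often stand for fixed quantities whose values are unknown. Strong solvability tells us that the true system has a solution, but it does not say where the solution is. For inequalities alone there is no difficulty, since one point then solves all realizations [12]. With equations, something has to be measured. A natural measurement is a *trial*: we choose a point and observe the residual of the true equations at it.

Hladík [6, Theorem 5], extending a result of Rohn [11], associated $2^k$ points with a strongly solvable system of $k$ equations and any number of inequalities. Their convex hull contains a solution of every realization, so $2^k$ trials suffice. By Carathéodory's theorem, a single realization needs only $k+1$ of these points, but we do not know which ones.

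In this paper, we study how far the bound $2^k$ can be lowered. Strategies are deterministic, residuals are exact, and computation is free. The results are as follows.

- An exact solution can be found in $O(k^2\log(k+\log\kappa))$ trials. Here $\kappa$ is the ratio of the largest to the smallest modulus of a nonzero residual entry at the $2^k$ points, and it need not be known. A normwise relative residual $\varepsilon$ is reached in $O(k^2\log(k+\log\frac1\varepsilon))$ trials. A componentwise backward error of $\varepsilon$ times the radii costs $O(k^3)$ more, independently of the data (Theorem 3).
- More than $k^2/16$ trials can be necessary, even if they are made at arbitrary points, $\log_2\kappa\le2k^4$, and an error $2^{-2k^4}$ is tolerated (Theorem 4).
- An exact solution in $\rho\le k$ parallel rounds can require $2^{\lfloor k/\rho\rfloor}$ trials in one round. In particular, $2^k$ is optimal for a single round (Theorem 5).

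We are not aware of earlier work on this question for interval systems. Bei, Chen and Zhang [3] studied hidden linear programs in which a trial reveals only the index of a violated constraint. Hart and Nisan [5] proved that exact correlated equilibria, which also solve a linear program with few rows and exponentially many columns, need exponentially many payoff queries.

The closest techniques are cutting plane methods on the dual side, as in [10]. The proof of [6, Theorem 5] supplies a separation oracle, and the center of gravity method [7] then reaches a normwise relative residual $\varepsilon$ in $O(k\log(k/\varepsilon))$ trials. The exact oracle method of [4] likewise depends logarithmically on a condition number. Our dependence on $1/\varepsilon$ and $\kappa$ is doubly logarithmic. We use the known idea of cutting a finite set of candidates at a centerpoint (see [2]). The new ingredients are a centerpoint lemma whose margin is invariant under scaling of the coordinates, and an adversary that reuses coordinates.

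We use the following notation. An interval matrix $\boldsymbol A=[\underline A,\overline A]$ has center $A_c$ and radius $A_\Delta$. The diagonal matrix with diagonal $s$ is $T_s$, the vector of ones is $e$, and $\operatorname{sgn}(0)=1$. Inequalities, signs and absolute values of vectors are taken entrywise. The *exponent* of a real number $t\ne0$ is $\lfloor\log_2|t|\rfloor$. In all bounds we assume $k\ge2$.

## 2 Trials for a general interval linear system

Consider the interval system
$$\boldsymbol Ax+\boldsymbol By=\boldsymbol b,\quad \boldsymbol Cx+\boldsymbol Dy\le\boldsymbol d,\quad x\ge0\tag{1}$$
with $k$ equations. A *realization* is a choice of $A\in\boldsymbol A,\dots,d\in\boldsymbol d$. The system is *strongly solvable* if all its realizations are solvable.

One realization is hidden. A *trial* at $z=(x,y)$ returns the residual
$$r(z)=Ax+By-b\in\mathbb R^k .$$
A *strategy* knows the intervals, chooses trials deterministically from the earlier answers, and finally outputs a point.

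The promise that only the hidden realization is solvable would not give any bound in terms of $k$.

**Example 1.** Consider $a^Tx=1$, $x\ge0$, with $a\in[-1,1]^m$. Suppose that $m-2$ trials all report $a^Tx=0$. Some nonzero $a\in[-1,1]^m$ is orthogonal to $e$ and to all the trial points. Both $a$ and $-a$ agree with the answers and give solvable systems, but these have no common solution.

### 2.1 Vertex solutions

We start from the following result, in which we have replaced $s$ by $-s$.

**Theorem 1** (Hladík [6, Theorems 4 and 5]). *The system (1) is strongly solvable if and only if*
$$(A_c-T_sA_\Delta)x+(B_c-T_sB_\Delta)y^1-(B_c+T_sB_\Delta)y^2=b_c+T_sb_\Delta,\tag{2a}$$
$$\overline Cx+\overline Dy^1-\underline Dy^2\le\underline d,\qquad x,y^1,y^2\ge0\tag{2b}$$
*has a solution $(x_s,y_s^1,y_s^2)$ for each $s\in\{\pm1\}^k$. In that case, every realization has a solution in the convex hull of the points $z_s=(x_s,y_s^1-y_s^2)$.*

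Fix such points $z_s$ and call them *vertex solutions*. By (2b), their convex combinations satisfy the inequalities and sign constraints of every realization. Put
$$w_s=A_\Delta x_s+B_\Delta(y_s^1+y_s^2)+b_\Delta,\qquad\omega=\max_s\|w_s\|_\infty .$$
By (2a), the residual of the center system at $z_s$ is $T_sw_s$. The hidden residual differs from it by at most $w_s$ in each entry, so
$$0\le T_s\,r(z_s)\le2w_s.\tag{3}$$
We denote by $\kappa$ the ratio of the largest to the smallest modulus of a nonzero entry of the vectors $r(z_s)$. If they all vanish, we put $\kappa=1$.

By (3), we can obtain a residual in any orthant we ask for. Since $r$ is affine, it suffices to collect residuals whose convex hull contains the origin.

### 2.2 A centerpoint lemma with a margin

The origin lies outside the convex hull of $r^1,\dots,r^N$ exactly when some $p$ satisfies $(r^t)^Tp<0$ for all $t$. We shall exclude these vectors by means of finitely many representatives. To exclude a neighborhood of a representative $p$, we need the stronger inequality
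$$r^Tp\ge\eta\,|r|^T|p|,\qquad\text{where }\eta=\frac1{4k^4}.\tag{4}$$

We use Helly's theorem [8] and the following form of Sperner's lemma [13]. If closed sets $F_1,\dots,F_k$ cover the simplex $\Sigma=\{v\ge0;\ e^Tv=1\}$, and each $F_j$ contains the facet $v_j=0$, then the sets have a common point.

**Lemma 1.** *For every finite nonempty $G\subset\mathbb R^k\setminus\{0\}$ there is $s\in\{\pm1\}^k$ with the following property. Whenever $T_sr\ge0$, at least $|G|/(8k)$ points $p\in G$ satisfy (4).*

*Proof.* Call $S\subseteq G$ *large* if $|G\setminus S|<|G|/(8k)$. Define the closed convex cone
$$\mathcal K=\bigcap_{S\text{ large}}\operatorname{cone}\{(p,|p|);\ p\in S\}\subset\mathbb R^{2k}.$$
Each $(q,u)\in\mathcal K$ satisfies $|q|\le u$. We first find $(q,u)\in\mathcal K$ with $q\neq0$ and $|q|\ge\eta u$.

Let $F_j$ be the set of $v\in\Sigma$ for which there is $(q,u)\in\mathcal K$ with
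$$u\le v,\qquad|q_j|\ge v_j/k^2.$$
Such pairs $(q,u)$ are bounded, so $F_j$ is closed. It contains the facet $v_j=0$, as the pair $(0,0)$ shows.

We claim that the sets $F_j$ cover $\Sigma$. Since they are closed, it suffices to consider $v>0$. Choose $\sigma\in\{\pm1\}^k$ uniformly at random. For a fixed $p$, the inequality
$$\sum_i\frac{\sigma_ip_i}{v_i}\ge\frac1k\sum_i\frac{|p_i|}{v_i}\tag{5}$$
has probability at least $1/4$. Indeed, it holds when a fixed term of largest modulus is positive and the other terms have a nonnegative sum. Fix $\sigma$ such that the set $G'$ of points satisfying (5) has size at least $|G|/4$.

Scale the vectors $(p,|p|)$, $p\in G'$, into the hyperplane $\sum_iu_i/v_i=1$, which has dimension $2k-1$. Any $2k$ large sets together omit fewer than $|G|/4$ points, so they share a point of $G'$. By Helly's theorem, the convex hulls of the scaled vectors of $S\cap G'$, over all large $S$, have a common point $(q,u)$. This point lies in $\mathcal K$ and satisfies $u\le v$. By (5), we have $\sum_i\sigma_iq_i/v_i\ge1/k$, so $|q_j|\ge v_j/k^2$ for some $j$. This proves the claim.

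Hence some $v$ lies in all the sets $F_j$, with witnesses $(q^j,u^j)$. Let $\lambda_1,\dots,\lambda_k$ be independent and uniform on $[0,1]$, and put
$$(q,u)=\sum_j\lambda_j(q^j,u^j)\in\mathcal K.$$
Then $u\le kv$. Suppose $v_j>0$, and fix all multipliers except $\lambda_j$. The entry $q_j$ is then uniform on an interval of length at least $v_j/k^2$, so $|q_j|<v_j/(4k^3)$ has probability at most $1/(2k)$. Thus some outcome satisfies
$$|q|\ge\frac{v}{4k^3}\ge\eta u,$$
and in particular $q\ne0$.

Put $s=\operatorname{sgn}(q)$ and let $T_sr\ge0$. The linear function $\varphi(q',u')=r^Tq'-\eta|r|^Tu'$ satisfies
$$\varphi(q,u)=|r|^T(|q|-\eta u)\ge0.$$
Suppose that fewer than $|G|/(8k)$ points satisfy (4). Then the points with $\varphi(p,|p|)<0$ form a large set. The pair $(q,u)$ is a nontrivial nonnegative combination of the corresponding vectors $(p,|p|)$, so $\varphi(q,u)<0$. This is a contradiction. □

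### 2.3 Upper bounds

Let $\Lambda\subset\mathbb Z$ be finite and nonempty. Call a vector *$\Lambda$-admissible* if the exponents of its nonzero entries belong to $\Lambda$. The margin in (4) allows us to choose representatives that depend only on $\Lambda$ and $k$, although the entries are arbitrary reals with these exponents.

**Lemma 2.** *There is a set $G\subset\mathbb R^k\setminus\{0\}$ of size at most $(16k^7|\Lambda|^2)^k$ with the following property. Let $r^1,\dots,r^N$ be $\Lambda$-admissible, and suppose that each $p\in G$ satisfies (4) for at least one of them. Then $0\in\operatorname{conv}\{r^1,\dots,r^N\}$.*

*Proof.* Put $M=2k/\eta=8k^5$. Consider the hyperplanes $p_i=0$ and
$$M\,2^{\nu'}p_j=l\,2^{\nu}p_i,\qquad i\ne j,\quad\nu,\nu'\in\Lambda,\quad l=\pm1,\dots,\pm M.$$
Their number $H$ is at most $k+2Mk(k-1)|\Lambda|^2$, so $H+1\le16k^7|\Lambda|^2$. They divide $\mathbb R^k$ into at most $\sum_{i\le k}\binom Hi\le(H+1)^k$ open regions [8]. Let $G$ contain one point of each region.

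Suppose that the origin is not in the convex hull. Then the open set $\{p;\ (r^t)^Tp<0\text{ for all }t\}$ is nonempty, so it contains a point $p$ of some region. Let $\hat p\in G$ represent this region, and choose $r=r^t$ such that $r^T\hat p\ge\eta|r|^T|\hat p|$. Note that $r\ne0$.

Below, indices run over the support of $r$. Write $r_j=c_j2^{\nu_j}$ with $1\le|c_j|<2$ and $\nu_j\in\Lambda$. Choose $i$ maximizing $2^{\nu_i}|\hat p_i|$, and put
$$\xi_j=\frac{2^{\nu_j}p_j}{2^{\nu_i}|p_i|},\qquad\hat\xi_j=\frac{2^{\nu_j}\hat p_j}{2^{\nu_i}|\hat p_i|}.$$
Since $p$ and $\hat p$ lie in one region, $\xi_i=\hat\xi_i=\pm1$. For $j\ne i$, the numbers $\xi_j$ and $\hat\xi_j$ lie strictly on the same side of each $l/M$ with $|l|\le M$. As $|\hat\xi_j|\le1$, we get $|\xi_j-\hat\xi_j|\le1/M$. Therefore
$$\sum_jc_j\xi_j\ \ge\ \sum_jc_j\hat\xi_j-\frac{2k}M\ \ge\ \eta\sum_j|c_j\hat\xi_j|-\eta\ \ge\ 0.$$
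This means $r^Tp\ge0$, a contradiction. □

Suppose now that unknown vectors $r_s$, $s\in\{\pm1\}^k$, can be requested one at a time.

**Algorithm 1** (The origin as a convex combination).

1. Let $G$ be the set from Lemma 2, and put $Q:=\emptyset$.
2. While $G\ne\emptyset$, choose $s$ by Lemma 1, request $r_s$, and add $s$ to $Q$. Delete from $G$ all points satisfying (4) with $r=r_s$.
3. Compute $\lambda_s\ge0$, $s\in Q$, with $\sum\lambda_s=1$ and $\sum\lambda_sr_s=0$.

**Theorem 2.** *If every $r_s$ is $\Lambda$-admissible and $T_sr_s\ge0$, then Algorithm 1 succeeds after at most*
$$1+8k^2\ln(16k^7|\Lambda|^2)\tag{6}$$
*requests.*

*Proof.* Each request multiplies $|G|$ by at most $1-1/(8k)$. Hence $G$ is empty once the number of requests exceeds $8k$ times the natural logarithm of its initial size. Step 3 is then feasible by Lemma 2. □

**Theorem 3.** *Let (1) be strongly solvable and let $0<\varepsilon<1$. In each of the following cases, the stated number of trials suffices to find $z=(x,y)$ that satisfies the inequalities and sign constraints of every realization, together with the stated condition.*

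1. *$O(k^2\log(k+\log\kappa))$ trials for $r(z)=0$. The value of $\kappa$ need not be known.*
2. *$O(k^2\log(k+\log\frac1\varepsilon))$ trials for $\|r(z)\|_\infty\le\varepsilon\omega$.*
3. *$O(k^3+k^2\log(k+\log\frac1\varepsilon))$ trials for $|r(z)|\le\varepsilon(A_\Delta x+B_\Delta|y|+b_\Delta)$.*

*All trials are made at vertex solutions, and the implied constants are absolute.*

*Proof.* If $\omega=0$, any $z_s$ will do by (3), so assume $\omega>0$. In each case we obtain $r_s$ from a trial at $z_s$, run Algorithm 1, and output $z=\sum\lambda_sz_s$.

1. Take $r_s=r(z_s)$. Make one trial, and stop if its residual is zero. Otherwise let $\nu_0$ be the exponent of a nonzero entry. For $j=0,1,\dots$, run the algorithm with
$$\Lambda_j=\{\nu\in\mathbb Z;\ |\nu-\nu_0|\le L_j\},\qquad L_j=k^{2^j}.$$
Abort the run when a residual is not $\Lambda_j$-admissible, and stop after the first completed run. Run $j$ makes at most (6) trials, which is $O(k^2\log L_j)$. No run with $L_j\ge1+\log_2\kappa$ is aborted, so the last run has $L_j\le\max\{k,(1+\log_2\kappa)^2\}$. The numbers $\log L_j$ form a geometric sequence, and the bound follows.

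2. Obtain $r_s$ from $r(z_s)$ by setting the entries of modulus below $\varepsilon\omega$ to zero. By (3), the other moduli lie in $[\varepsilon\omega,2\omega]$, so we may take $|\Lambda|\le\log_2(1/\varepsilon)+3$. The vector $r(z)=\sum\lambda_s(r(z_s)-r_s)$ has norm at most $\varepsilon\omega$.

3. Take $r_s=(1-\varepsilon)r(z_s)+\varepsilon T_sw_s$. This is the residual at $z_s$ for the data
$$A'=(1-\varepsilon)A+\varepsilon A_c,\quad B'=(1-\varepsilon)B+\varepsilon B_c,\quad b'=(1-\varepsilon)b+\varepsilon b_c.$$
By (3), we have $\varepsilon w_s\le T_sr_s\le2w_s$. The vectors $w_s$ are known, so we may take $|\Lambda|\le k2^k(\log_2(1/\varepsilon)+3)$. The output satisfies $A'x+B'y=b'$. Each entry of $A',B',b'$ differs from the hidden one by at most $\varepsilon$ times its radius, which gives the stated inequality. □

The third condition is the backward error criterion of Oettli and Prager [9], with tolerances equal to $\varepsilon$ times the radii.

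### 2.4 Lower bounds

All our lower bounds use the system
$$\boldsymbol Ax=0,\quad e^Tx\ge1,\quad x\ge0,\tag{7}$$
where $\boldsymbol A$ has $k$ rows and one column for each $s\in\{\pm1\}^k$. The $j$th entry of column $s$ is $[0,1]$ if $s_j=1$, and $[-1,0]$ otherwise.

This system is strongly solvable, which is the basic fact behind sign-central matrices [1]. Indeed, the unit vectors are vertex solutions. For this choice $\omega=1/2$, and the residuals at the vertex solutions are the columns of the hidden matrix $A$.

A trial may combine all the columns, with coefficients of both signs. We first show that this does not help against a suitable adversary.

Let $0<\gamma\le1$. An *$(N,\gamma)$-rule* receives up to $N$ sign vectors $s^1,s^2,\dots$ and answers each $s^t$ by a vector $a^t$ with
$$T_{s^t}a^t\ge0,\qquad\|a^t\|_\infty\le1.$$
Whenever the sequence ends, there must be a vector $p$ with $\|p\|_1\le1$ and $p^Ta^t\le-\gamma$ for all $t$.

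**Lemma 3.** *Suppose that an $(N,\gamma)$-rule exists, and put $\tau=2^{-k-1}(\gamma/32)^{N+1}$. Consider a strategy for (7) that makes at most $N$ trials and outputs a nonnegative vector. Then there is $A\in\boldsymbol A$ whose nonzero entries have modulus at least $\tau$, and on which the output $x$ satisfies*
$$\|Ax\|_\infty\ge\tau\,e^Tx.$$

*Proof.* Put $\theta=\gamma/16$. We answer a trial in the span of the earlier ones by linearity. The other trials are reduced by Gaussian elimination to vectors $v^1,v^2,\dots$, with pivot indices $s^1,s^2,\dots$, such that
$$v^t_{s^i}=0\quad(i<t),\qquad v^t_{s^t}=1=\|v^t\|_\infty .$$
To obtain $v^t$, we subtract multiples of $v^1,\dots,v^{t-1}$ in turn, and divide by an entry of largest modulus. We pass $s^t$ to the rule and declare
$$Av^t=\theta^tg^t,\qquad g^t=\tfrac12a^t+2\theta s^t.$$
This determines the answer to the trial.

Suppose the strategy stops with $n\le N$ pivots and outputs $x\ge0$. If $x$ is outside the span of the trials, reduce it in the same way to $v^{n+1}$, with pivot $s^{n+1}$. We can then write
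$$x=\sum_{t\le n}\alpha_tv^t+\beta v^{n+1},$$
where the last term is absent, and $\beta=0$, if $x$ is in the span.

We construct two realizations. The matrix $A^0$ has zero columns except at $s^1,\dots,s^n$. Its column $c^t$ at $s^t$ is defined backwards by
$$c^t=\theta^tg^t-\sum_{i>t}v^t_{s^i}c^i.\tag{8}$$
The matrix $A^1$ is defined in the same way, but with the additional column $c^{n+1}=\theta^{n+1}s^{n+1}$ at $s^{n+1}$, which is included in the sums in (8). If $x$ is in the span, put $A^1=A^0$. Both matrices agree with all the answers.

For either matrix, backward induction gives $\|c^t\|_\infty\le\theta^t$. Indeed, if this holds for the later columns, then
$$\|c^t-\theta^tg^t\|_\infty\le\sum_{i>t}\theta^i\le\tfrac32\theta^{t+1},$$
so the entries of $\theta^{-t}T_{s^t}c^t$ lie in $[\theta/2,\ 1/2+7\theta/2]\subset[\theta/2,1]$. Hence $A^0,A^1\in\boldsymbol A$, and their nonzero entries have modulus at least $\theta^{N+1}/2\ge\tau$. Moreover, the vector $p$ of the rule satisfies
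$$p^Tc^t\le\theta^t\left(-\tfrac12\gamma+\tfrac72\theta\right)\le-4\theta^{n+1},\qquad t\le n.$$

Put $\mu=\max\{\|A^0x\|_\infty,\|A^1x\|_\infty\}$ and $X=\sum_{t\le n}x_{s^t}$. Since $x\ge0$, we have $p^TA^0x\le-4\theta^{n+1}X$. Also, $\|A^1x-A^0x\|_\infty=|\beta|\theta^{n+1}$. Therefore
$$X\le\tfrac14\mu\theta^{-n-1},\qquad|\beta|\le2\mu\theta^{-n-1}.$$
The identities $x_{s^t}=\alpha_t+\sum_{i<t}\alpha_iv^i_{s^t}$ give $\sum_t|\alpha_t|\le(2^n-1)X$ by induction. Consequently,
$$e^Tx\le2^k\|x\|_\infty\le2^k(2^nX+|\beta|)\le2^{k+1}(2/\theta)^{n+1}\mu\le\mu/\tau .$$
So one of $A^0,A^1$ has the required property. □

A rule that spends one new coordinate on each answer lasts for $k$ answers. To last longer, we keep many candidates for $p$ as the leaves of a tree. When the coordinates run out, we abandon a branch and reuse its coordinates at a different scale.

**Lemma 4.** *Let $h=\lfloor k/2\rfloor$. There is an $(N,\gamma)$-rule with $N=h+\lfloor h^2/4\rfloor$ and $\gamma=3^{-h-1}8^{-h^2}$.*

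*Proof.* Put $\Gamma=8^h$. We maintain a rooted binary tree, initially a single leaf, and a list of *frozen* nodes, which are former roots. Each inner or frozen node owns two coordinates, and no coordinate has two owners at the same time.

An inner node $v$ has children numbered $0$ and $1$, and it carries two vectors $a_{v,0},a_{v,1}$, one for each of its coordinates. Each is the corresponding unit vector multiplied by $\pm\Gamma^{f(v)-h}$, where $f(v)$ is the number of frozen nodes at the time when $v$ became inner. We say that $s$ *accepts* $a$ if $T_sa\ge0$.

On receiving $s$, we proceed as follows.

1. While the inner and frozen nodes number $h$ in total, freeze the root. The child whose subtree has fewer inner nodes becomes the new root, with ties broken arbitrarily. Discard the other subtree and release its coordinates. If there is no inner node to freeze, the rule is stuck.
2. Walk down from the root. At an inner node $v$, if $s$ accepts $a_{v,b}$ for some $b$, record one such vector and go to child $b$. If $s$ accepts neither, record $-a_{v,0}$ and $-a_{v,1}$ and stop.
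3. If the walk reaches a leaf $v$, make it an inner node with two free coordinates. Choose the signs so that $s$ accepts neither $a_{v,0}$ nor $a_{v,1}$. Record $-a_{v,0}$ and $-a_{v,1}$ and stop.

The answer $a$ is the sum of the recorded vectors. They are accepted by $s$ and use distinct coordinates, so $T_sa\ge0$ and $\|a\|_\infty\le1$.

We first count the answers. When a root is frozen after $f$ earlier ones, the tree has $h-f$ inner nodes, and at least $\lceil(h-f-1)/2\rceil$ of them are discarded. The rule can be stuck only after $h$ nodes have been frozen. By then, the number of inner nodes ever created is at least
$$h+\sum_{i=0}^{h-1}\lceil i/2\rceil=N.$$
Each answer creates at most one inner node, so the rule gives at least $N$ answers.

Next, we construct $p$. Choose a leaf of the current tree. Let $P=(v_0,\dots,v_{l-1})$, $l\le h$, consist of the frozen nodes in order, followed by the inner nodes leading to this leaf. Let $b_i$ be the child of $v_i$ that leads towards the leaf. Define $p$ on the coordinates owned by these nodes by
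$$p^Ta_{v_i,b_i}=2\cdot3^i,\qquad p^Ta_{v_i,1-b_i}=-3^i,$$
and set its other entries to zero.

Consider any earlier answer $a$. Its walk started at the root of that time, which is some node $v_c$ of $P$. The walk did not reach the chosen leaf, since it would have made that leaf inner. So it followed $P$ to a node $v_d$, where it stopped or took the other child. In both cases, the vectors recorded up to and including $v_d$ contribute
$$\sum_{i=c}^{d-1}2\cdot3^i-3^d=-3^c\le-1$$
to $p^Ta$.

Every later recorded vector belongs to a node $v$ outside $P$. It contributes zero unless its coordinate is now owned by a node $v'$ of $P$. The node $v'$ has held its coordinates ever since it became inner, so $v$ must have been discarded before that time. Nodes are discarded only when a root is frozen, whence $f(v')\ge f(v)+1$. The contribution therefore has modulus at most $2\cdot3^{h-1}/\Gamma$. There are at most $2h$ such vectors, so
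$$p^Ta\le-1+\frac{4h\,3^{h-1}}{8^h}\le-\frac12.$$
Finally, $\|p\|_1\le\frac12\,3^{h+1}\Gamma^h$. Dividing $p$ by this number gives the stated $\gamma$. □

**Theorem 4.** *Let $\varepsilon=2^{-2k^4}$. Suppose that a strategy for (7) finds $x$ with*
$$x\ge0,\qquad e^Tx\ge1,\qquad\|Ax\|_\infty\le\varepsilon\,e^Tx$$
*for every realization whose nonzero entries have modulus at least $\varepsilon$. Then it makes more than $k^2/16$ trials on one of these realizations.*

*Proof.* Take $N$ and $\gamma$ from Lemma 4. Since $h\ge(k-1)/2$ and $k\ge2$,
$$N\ge h+\frac{h^2-1}4\ge\frac{k^2+6k-11}{16}\ge\frac{k^2}{16}.$$
Since $h\le k/2$, we also have
$$\log_2(32/\gamma)\le3h^2+2h+7\le3k^2,\qquad N+1\le\tfrac9{16}k^2,\qquad k+1\le\tfrac3{16}k^4.$$
Thus the number $\tau$ in Lemma 3 satisfies $\log_2(1/\tau)\le\frac{30}{16}k^4$, so $\tau>\varepsilon$.

Suppose the strategy makes at most $N$ trials on all the stated realizations. Modify it to output $0$ whenever it would make a further trial or output a vector with a negative entry. This changes nothing on the stated realizations. Lemma 3 now gives one of them with $\|Ax\|_\infty\ge\tau e^Tx>\varepsilon e^Tx$, a contradiction. □

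The realizations in Theorem 4 have $\log_2\kappa\le2k^4$. For (7) with this $\varepsilon$, each of the three conditions in Theorem 3 implies the condition in Theorem 4. Hence the first bound of Theorem 3 for $\log_2\kappa\le2k^4$, and the second for $\varepsilon=2^{-2k^4}$, are optimal up to a factor $O(\log k)$.

Adaptivity is essential. A strategy works in $\rho$ *rounds* if its trials form $\rho$ batches, each chosen before any of its answers is seen.

**Theorem 5.** *Let $1\le\rho\le k$. A strategy that finds an exact solution of every realization of (7) in $\rho$ rounds makes, in the worst case, at least $2^{\lfloor k/\rho\rfloor}$ trials in some round.*

*Proof.* Put $b=\lfloor k/\rho\rfloor$ and suppose that every round has fewer than $2^b$ trials. In the proof of Lemma 3, the pivots depend only on the trial points. The lemma therefore remains valid for a rule that sees all the pivots of a round before answering them, and receives fewer than $2^b$ of them in each round.

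Choose disjoint sets $J_1,\dots,J_\rho$ of $b$ coordinates each. In round $i$, some pattern $\sigma^i\in\{\pm1\}^{J_i}$ differs from the restriction of every pivot to $J_i$. For a pivot $s$, choose $j\in J_i$ with $s_j\ne\sigma^i_j$, and answer by $s_j$ times the $j$th unit vector. Let $p$ equal $\sigma^i/k$ on $J_i$, and zero elsewhere. Every answer has inner product $-1/k$ with $p$, so Lemma 3 applies with $\gamma=1/k$. It gives a realization on which the output is not a solution. □

For $\rho=1$, this matches the $2^k$ trials provided by Theorem 1. More generally, an exact strategy for (7) with polynomially many trials needs $\Omega(k/\log k)$ rounds.

## 3 Application to interval linear programming

Consider the linear programs
$$\min\ a^Tx+c^Ty\quad\text{subject to a realization of (1)},$$
where $a\in\boldsymbol a$ and $c\in\boldsymbol c$. Let $\overline f$ be the supremum of their optimal values, with the value $+\infty$ for an infeasible program. It can be computed from the intervals alone [6, Algorithm 2]. We can achieve this worst-case value for a hidden program without observing its objective or its inequalities.

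**Corollary 1.** *Suppose that $\overline f$ is finite. Then $O(k^2\log(k+\log\kappa))$ trials suffice to find a feasible point of the hidden program with objective value at most $\overline f$. Here $\kappa$ refers to the vertex solutions of (1) augmented by the inequality $\boldsymbol a^Tx+\boldsymbol c^Ty\le\overline f$.*

*Proof.* Every realization has a feasible point with objective value at most $\overline f$. So the augmented system is strongly solvable, and it still has $k$ equations. Apply Theorem 3. □

The bound $\overline f$ cannot be replaced by the optimal value of the hidden program, even if trials also reveal the objective value.

**Example 2.** Minimize $a^Tx$ subject to $e^Tx=1$, $x\ge0$, where $a\in[-1,1]^m$. After $m-2$ trials with objective value zero, the vectors $a$ and $-a$ from Example 1 are both possible. Both programs have a negative optimal value, so no point is optimal for both. The number of trials must therefore grow with the number of variables.

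## Conclusion

For deterministic strategies, the bound $2^k$ given by the convex hull theorem is optimal if the trials are fixed in advance. Adaptive trials reduce it to $O(k^2\log k)$ whenever $\log\kappa$ is bounded by a polynomial in $k$. More than $k^2/16$ trials can be necessary already for $\log_2\kappa\le2k^4$.

Several questions remain open. We have not closed the gap of $\log k$. We do not know whether a number of trials polynomial in $k$ alone gives an exact solution for arbitrary real data. The lower bounds do not cover randomized strategies. Finally, Algorithm 1 handles an exponentially large set of representatives, and we do not know whether its number of trials can be attained with polynomial work per trial.
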